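# A Short Proof of the Traoré–Volle Theorem on the Level Sum of Two Convex Functions

Claude

*Autonomous unpublished manuscript*

The theorems of Hahn–Banach and Baire are used to prove directly that, under the cone condition of Traoré and Volle, the level sum of two convex proper weak\* lower semicontinuous functions on the dual of a Banach space is proper, exact and weak\* lower semicontinuous.

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $\varphi,\psi$ be convex proper weak\* lower semicontinuous (l.s.c.) functions on $X^*$. To each $z\in X^*$ corresponds the problem

$$(\mathcal P_z)\qquad \text{minimize}\quad \varphi(u)\vee\psi(z-u)\quad\text{for}\quad u\in X^*,$$

in which $\vee$ stands for the maximum. Its value, as a function of $z$, is the level sum $\varphi\underset{t}{+}\psi$. The level sum is called exact if every $(\mathcal P_z)$ has a solution. This operation goes back to Rockafellar ([7]) and was studied by Seeger and Volle ([8]). For the related conjugation formulas see also [2], [4], [12].

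The main result of Traoré and Volle ([11]), recalled below as Theorem 1.1, is a criterion for exactness and weak\* lower semicontinuity. Their proof derives a perturbational duality theorem from the Attouch–Brézis theorem ([1]). It then computes the conjugate of a perturbation function by the minimax theorem, which brings in recession functions. Finally, it checks the qualification condition by comparing three cones, with the help of a lemma on barrier cones.

The proof given here needs none of these steps. The inequality $\varphi(u)\vee\psi(z-u)\le r$ says that the linear form $u$ lies between a given concave function and a given convex function on $X$. The Hahn–Banach theorem produces such a form as soon as an obviously necessary condition holds, and Baire's theorem makes it continuous. That condition is a system of weak\* continuous affine inequalities in $(z,r)$, so all the conclusions follow at once.

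Both tools are classical. Obtaining a sandwich theorem from a sublinear function defined by an infimum is the method of Mazur–Orlicz, König and Simons. The closest work in this respect is that of Simons ([9], [10]), who combines it with Baire's theorem in Fenchel duality. Lemma 2.1 is Banach's open mapping argument, in the form given to it by Lifshits ([6]) and Jameson ([5]), and we include its proof. Our contribution is the reduction to a linear sandwich, together with the choice of the sets to which this lemma is applied.

We write $\Gamma_0(X)$ for the set of convex proper l.s.c. functions on $X$, and we put $\operatorname{dom}f=\{f<+\infty\}$ and $\operatorname{cone}(A)=\{\lambda a:\lambda>0,\ a\in A\}$. The conjugate $\varphi^*(x)=\sup_{u\in X^*}(\langle u,x\rangle-\varphi(u))$ is taken on $X$. By the Fenchel–Moreau theorem, $\varphi^*\in\Gamma_0(X)$ and $\varphi=\varphi^{**}$. Thus, for $u\in X^*$ and $r\in\mathbb R$,

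$$\varphi(u)\le r\iff u\le\varphi^*+r\ \text{ on } X, \tag{1}$$

and likewise for $\psi$. Apart from this, only the theorems of Hahn–Banach and Baire will be used to prove the following result:

**Theorem 1.1.** ([11], Theorem 4.3). *Let $X$ be a Banach space and let $\varphi,\psi$ be convex proper weak\* l.s.c. functions on $X^*$ such that*

$$\operatorname{cone}(\operatorname{dom}\varphi^*)-\operatorname{cone}(\operatorname{dom}\psi^*)\quad\text{is a closed linear subspace of } X. \tag{2}$$

*Then $\varphi\underset{t}{+}\psi$ is convex, proper, weak\* l.s.c. and exact on $X^*$.*

## 2. A Linear Sandwich Theorem in General Banach Spaces

Call a set $S\subset X$ *$\sigma$-convex* if $\sum_{k\ge1}t_kx_k$ converges to a point of $S$ whenever $x_k\in S$, $t_k>0$ and $\sum t_k=1$. Such a set is convex, but it need not be closed. The sum and the difference of two $\sigma$-convex sets are clearly $\sigma$-convex.

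**Lemma 2.1.** *If $S$ is $\sigma$-convex and $L=\operatorname{cone}(S)$ is a closed linear subspace of the Banach space $X$, then $S$ is a neighbourhood of $0$ in $L$.*

**Proof.** As $S$ is convex and contains $0$, we have $L=\bigcup_{n\ge1}nS$. By Baire's theorem, $\overline S$ has an interior point $x$ relative to $L$. Since $-tx\in S$ for some $t>0$, the convex set $\overline S$ contains a ball $U$ of $L$ centred at $0$. Hence $U\subset S+\frac12U$. Given $y_0\in U$, choose successively $x_k\in S$ and $y_k\in U$ with $y_{k-1}=x_k+\frac12y_k$. Then $\frac12y_0=\sum_{k\ge1}2^{-k}x_k\in S$, so that $\frac12U\subset S$. $\square$

**Proposition 2.2.** *Let $X$ be a Banach space and let $f,g\in\Gamma_0(X)$ be such that $L=\operatorname{cone}(\operatorname{dom}f)-\operatorname{cone}(\operatorname{dom}g)$ is a closed linear subspace. There exists $u\in X^*$ with $-g\le u\le f$ if and only if*

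$$\lambda f(a)+\mu g(b)\ge0\quad\text{whenever}\quad\lambda,\mu>0\ \text{ and }\ \lambda a=\mu b. \tag{3}$$

**Proof.** If $u$ exists, then $\lambda f(a)+\mu g(b)\ge\langle u,\lambda a-\mu b\rangle$, which gives (3).

Conversely, assume (3). The set

$$K=\{\lambda(a,s)+\mu(-b,t):\ \lambda,\mu>0,\ f(a)\le s,\ g(b)\le t\}\subset X\times\mathbb R$$

is a sum of two convex cones, hence a convex cone, and its projection on $X$ is $L$. For $x\in L$ put $p(x)=\inf\{t:(x,t)\in K\}$. Since $-x\in L$, some $(-x,t')$ belongs to $K$, and (3) gives $t+t'\ge0$ for all $(x,t)\in K$. So $p$ is finite, and it is sublinear because $K$ is a convex cone. The Hahn–Banach theorem provides a linear form $\ell\le p$ on $L$. This means that

$$\ell(\lambda a-\mu b)\le\lambda f(a)+\mu g(b)\qquad(\lambda,\mu>0,\ a\in\operatorname{dom}f,\ b\in\operatorname{dom}g). \tag{4}$$

To see that $\ell$ is continuous, consider the convex l.s.c. function $F=1\vee\|\cdot\|\vee f$ and the set

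$$A=\{\lambda a:\ \lambda>0,\ \lambda F(a)\le1\}.$$

This set is $\sigma$-convex. Indeed, let $\lambda_k,t_k>0$ with $\lambda_kF(a_k)\le1$ and $\sum t_k=1$. As $\lambda_k\le1$ and $\|\lambda_ka_k\|\le1$, we may define $\lambda=\sum t_k\lambda_k$ and $a=\lambda^{-1}\sum t_k\lambda_ka_k$. The convexity and lower semicontinuity of $F$ yield

$$\lambda F(a)\le\sum t_k\lambda_kF(a_k)\le1,$$

so that $\sum t_k\lambda_ka_k=\lambda a\in A$.

Define $B$ from $g$ in the same way. Then $A-B$ is a $\sigma$-convex subset of $L$. It contains a positive multiple of each element $\lambda a-\mu b$ of $L$, as one sees by multiplying $\lambda$ and $\mu$ by a small number. By Lemma 2.1 it is a neighbourhood of $0$ in $L$, and by (4) we have $\ell\le2$ on it. Therefore $\ell$ is continuous and extends to some $u\in X^*$.

Letting $\mu\downarrow0$ in (4) we get $u\le f$. Letting $\lambda\downarrow0$ we get $-u\le g$. $\square$

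## 3. Exactness and Lower Semicontinuity of the Level Sum

For $z\in X^*$ let us set

$$\theta(z)=\sup\Big\{\langle z,x\rangle-\lambda\varphi^*\Big(\frac x\lambda\Big)-\mu\psi^*\Big(\frac x\mu\Big):\ x\in X,\ \lambda,\mu>0,\ \lambda+\mu=1\Big\}. \tag{5}$$

We shall show that, under (2), the level sum coincides with $\theta$.

**Proof of Theorem 1.1.** The subspace in (2) contains $0$, so at least one term of the supremum (5) is finite. Thus $\theta$ is the supremum of a nonvoid family of weak\* continuous affine functions. It is therefore convex, weak\* l.s.c., and nowhere equal to $-\infty$.

Fix $z\in X^*$ and $r\in\mathbb R$, and put $f=\varphi^*+r$ and $g=\psi^*+r-z$. By (1),

$$\varphi(u)\vee\psi(z-u)\le r\iff -g\le u\le f.$$

The functions $f,g$ have the same domains as $\varphi^*,\psi^*$, so Proposition 2.2 applies. In (3) we may normalize $\lambda+\mu=1$ and write $x=\lambda a=\mu b$. The condition then reads $\theta(z)\le r$. Consequently,

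$$\big(\exists u\in X^*:\ \varphi(u)\vee\psi(z-u)\le r\big)\iff\theta(z)\le r.$$

As $r$ is arbitrary, $\varphi\underset{t}{+}\psi=\theta$. If $\theta(z)$ is finite, the choice $r=\theta(z)$ gives a solution of $(\mathcal P_z)$. If $\theta(z)=+\infty$, every $u$ is a solution. Finally, the domain of the level sum is $\operatorname{dom}\varphi+\operatorname{dom}\psi\neq\emptyset$, so it is proper. $\square$

**Remark 3.1.** Theorem 2.2 and Lemma 4.1 of [11] lead to the variant of (5) which also contains the endpoints $\lambda=0$ and $\mu=0$. These endpoints are the source of the recession functions and barrier cones in that paper. They never occur here, because the set $A$ is $\sigma$-convex as it stands and no closure has to be taken. For instance, if $f$ is the indicator function of $\{1\}\subset\mathbb R$, then $A=\,]0,1]$.

## 4. Subdifferentiability of the Level Sum

The proof of Theorem 1.1 is complete. Let us point out that Lemma 2.1 also gives the subdifferentiability theorem of [11], which concerns functions on $X$.

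**Theorem 4.1.** ([11], Theorem 3.1). *Let $X$ be a Banach space, let $g,k\in\Gamma_0(X)$, and put $m=g\underset{t}{+}k$. Let $\bar x\in X$ be such that $L=\operatorname{cone}(\operatorname{dom}g+\operatorname{dom}k-\bar x)$ is a closed linear subspace. Then $m$ is l.s.c. at $\bar x$, and it is subdifferentiable there unless $m(\bar x)=-\infty$.*

**Proof.** Since $0\in L$, we can write $\bar x=a_0+b_0$ with $g(a_0)\vee k(b_0)<c$ for some real $c$. Lower semicontinuity is trivial if $m(\bar x)=-\infty$, so we assume that $m(\bar x)$ is finite. The sets

$$A=\{a:\|a\|\le1,\ g(a_0+a)\le c\},\qquad B=\{b:\|b\|\le1,\ k(b_0+b)\le c\}$$

are closed, bounded and convex, hence $\sigma$-convex. By the convexity of $g$ and $k$, they contain all small positive multiples of each element of $\operatorname{dom}g-a_0$ and $\operatorname{dom}k-b_0$ respectively. So $\operatorname{cone}(A+B)=L$, and $A+B$ is a neighbourhood of $0$ in $L$ by Lemma 2.1. On this neighbourhood $m(\bar x+\cdot)\le c$.

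A convex function which is finite at a point and bounded above near it is subdifferentiable at that point ([3], Chapter I). Applying this on $L$ and extending the subgradient to $X$, we find $u\in X^*$ with $m(\bar x+x)\ge m(\bar x)+\langle u,x\rangle$ for all $x\in L$. For $x\notin L$ the left side is $+\infty$. Hence $m$ is subdifferentiable, and in particular l.s.c., at $\bar x$. $\square$

## 5. Duality for the Minimization of a Maximum in Reflexive Spaces

When $X$ is reflexive, the roles of $X$ and $X^*$ can be exchanged, and (5) becomes a duality theorem:

**Corollary 5.1.** *Let $X$ be a reflexive Banach space and let $h,k\in\Gamma_0(X)$ be such that $\operatorname{cone}(\operatorname{dom}h^*)+\operatorname{cone}(\operatorname{dom}k^*)$ is a closed linear subspace of $X^*$. Then, in $\mathbb R\cup\{+\infty\}$,*

$$\min_{x\in X}\big(h(x)\vee k(x)\big)=\sup\Big\{-\lambda h^*\Big(-\frac u\lambda\Big)-\mu k^*\Big(\frac u\mu\Big):\ u\in X^*,\ \lambda,\mu>0,\ \lambda+\mu=1\Big\}.$$

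**Proof.** Regard $X$ as the dual of $X^*$. The functions $\varphi=h(-\,\cdot)$ and $\psi=k$ are then weak\* l.s.c., and they satisfy (2) since $\varphi^*=h^*(-\,\cdot)$. Apply the exactness and the formula of Section 3 at $z=0$. $\square$

This contains Theorem 7.2 of [11]. The dual problem considered there also admits $\lambda=0$ and $\mu=0$, so by weak duality its value lies between the two sides of the above equality.
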